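# Necessary and sufficient conditions for the identifiability of multivariable loops and of their characteristic loci

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a loop whose nodes carry vector signals of arbitrary dimensions and whose modules are full matrices of unknown transfer functions. Any channels may be excited and any may be measured. We give necessary and sufficient conditions, checked by counting, for the generic identifiability of the modules and for that of the characteristic loci. Either all the loci are identifiable or none is. We also compute the dimension of the ambiguity at a fixed frequency, for the modules under every pattern and for the loci under nested patterns. As an application to scalar networks, we find all minimal excitation and measurement patterns of bidirectional rings with at least eight nodes.

## I. Introduction

In the framework of [1], a dynamic network is a known directed graph whose nodes are signals and whose edges are unknown transfer functions, called modules. Whether the modules can be recovered depends on the excitation and measurement pattern (EMP). When every node is excited, generic identifiability is characterized by vertex-disjoint paths [2].

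Less is known when excitation and measurement are both partial, a setting introduced in [3]. There are conditions for single modules [4] and for acyclic networks [5], and there is a rank test for local identifiability [6]. That test does not settle the question, because local identifiability need not imply global identifiability [7].

The scalar loop is one of the few cases that are completely understood. Mapurunga, Gevers and Bazanella [8] proved that it is identifiable exactly when every node is excited or measured, and either some node is both or the excited nodes are not contiguous. Cheng et al. [9] also characterized this case.

The proof in [8] expresses the loop gain as a cross-ratio of four closed-loop responses. The formula needs only four nodes, alternately excited and measured, and remains valid if all the other nodes are hidden. This suggests a question: *what replaces this alternation when several signals travel around the loop together?* The loop gain is then a matrix, and the quantities of interest are its eigenvalues, the characteristic loci of the generalized Nyquist criterion [10]. We have not found this question in the literature.

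We answer it for arbitrary node dimensions and arbitrary EMPs, assuming that all entries of the modules are unknown. When every node has $d$ channels, the answer is as follows.

> The characteristic loci are generically identifiable unless the loop can be cut into two arcs, one with fewer than $d$ excited channels and the other with fewer than $d$ measured channels. If it can be so cut, no locus is identifiable.

This result leads to a characterization of the EMPs that identify all modules, of which the theorem of [8] is the scalar case. It also applies to the scalar bidirectional ring, which is a two-channel loop in disguise.

Our starting point is that the closed-loop data form one period of Markov parameters of a periodic system. This lets us borrow two classical devices: the rank-preserving extension of partial realization and matrix completion theory [11]–[13], and the Ho–Kalman construction [14]. Related completions are used in [15] to minimize the size of cycle-structured representations of a given matrix. The count in Section IV was suggested by Postnikov's double-crossing criterion for planar networks [16], and its proof is a differential argument in the spirit of [17]. No result of these last two papers is used.

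Section II sets up the problem. Section III proves the necessary and sufficient conditions and derives the smallest EMPs. Section IV measures what remains undetermined when the conditions fail, and Section V concludes.

## II. Identification of multivariable loops

### A. The identification problem

The network model and its input-output matrix are
$$w=Gw+Br,\qquad y=Cw,\qquad T=(I-G)^{-1},\qquad M=CTB,$$
where $B$ and $C$ are selection matrices. The entries of $G$ are proper real rational functions of unrestricted order, and $I-G(\infty)$ is invertible. The matrix $M$ is assumed known.

We use the algebraic form of genericity, as in [18]. Regard the unknown entries of $G$ as independent indeterminates $g$. Put $\mathbb F=\mathbb R(g)$, and let $\mathbb D\subseteq\mathbb F$ be the subfield generated over $\mathbb R$ by the entries of $M$.

A statement holds for *almost every* network if there is a nonzero real polynomial $\pi(g)$ such that it holds whenever $\pi(G(z))\not\equiv0$. The exceptions have measure zero in any parametrization that gives each entry a free gain. A polynomial $f(g)$ is *generically identifiable* if, for almost every $G$, every network $G'$ with the same graph and the same $M$ satisfies $f(G')=f(G)$. This is a global notion.

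An EMP is *valid* if all entries of $G$ are generically identifiable. It is *minimal* if it is valid and its cardinality, the number of excitations plus measurements, is as small as possible. In a valid EMP every scalar signal is excited or measured [3].

An *invisible deformation* is a network $G(\mu)$ on the same graph, with entries in $\mathbb F(\mu)$ regular at $\mu=0$, such that $G(0)=G$ and $M$ does not depend on $\mu$.

**Lemma II.1.**

(a) A polynomial $f\in\mathbb D$ is generically identifiable.

(b) Let $G(\mu)$ be an invisible deformation and $h$ a real polynomial with $h(G,G(\mu))\ne0$. Then for almost every network $G$ there is a network $G'$ with the same $M$ and with $h(G,G')\not\equiv0$. The difference $G'-G$ can be taken stable, strictly proper and arbitrarily small.

*Proof.* (a) There are polynomials $\alpha,\beta$ with $\beta(M)f=\alpha(M)$ and $\beta(M)\neq0$. The only denominators in this identity are powers of $\det(I-G)$, so it holds for every network. It determines $f$ from $M$ whenever $\beta(M(z))\not\equiv0$.

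(b) For almost every network, substituting $G(z)$ for $g$ preserves the hypotheses. Each entry of $G(\mu)-G$ then has the form $\mu N(\mu)/(1+\mu D(\mu))$, with $N,D\in\mathbb R(z)[\mu]$. Choose a stable, strictly proper $\phi\neq0$ whose products with all coefficients of these polynomials are stable and strictly proper. Take $\mu=\eta\phi$ with $\eta$ real and small. Only finitely many values of $\eta$ make $h$ vanish. ∎

By the small gain theorem, our negative results therefore persist if stability is required. All computations before Section IV take place over $\mathbb F$ or $\mathbb F(\mu)$.

### B. Multivariable loops and their properties

A *multivariable loop* has $n\ge2$ nodes and equations
$$w_{i+1}=G_iw_i+B_{i+1}r_{i+1},\qquad y_i=C_iw_i .$$
We index the nodes by the integers, with period $n$. Node $i$ has $d_i\ge1$ channels, and every entry of the $d_{i+1}\times d_i$ module $G_i$ is unknown. The matrix $B_i$ selects $b_i$ excited channels, called *actuators*, and $C_i$ selects $c_i$ measured channels, called *sensors*. Put
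$$d=\min_i d_i,\qquad p=\sum_{i=1}^n b_i,\qquad q=\sum_{i=1}^n c_i .$$
The loop is *square* if every $d_i$ equals $d$.

We treat the loop as the whole network. Our sufficient conditions also hold when it is a strongly connected component of a larger network, since its block of $T$ is then unchanged.

For $j\ge i$ define
$$P_{ji}=G_{j-1}\cdots G_i\quad(P_{ii}=I),\qquad L_i=P_{i+n,i},\qquad R_i=(I-L_i)^{-1}.$$
Then $P_{ji}R_i=R_jP_{ji}$, and $T_{ji}=P_{ji}R_i$ for $0\le j-i<n$. The loop gains $L_i$ are cyclic rearrangements of one product, so
$$\det(\lambda I-L_i)=\lambda^{d_i-d}\chi(\lambda)$$
for a single monic polynomial $\chi$ of degree $d$. Its roots are the *characteristic loci*, and $\chi(1)=\det(I-G)$ is the *return difference*.

Transposing the modules and reversing the loop exchanges actuators with sensors, transposes $M$ and preserves $\chi$. We refer to this as duality.

For all $j\ge i$ put
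$$F_{ji}=C_jP_{ji}B_i,\qquad H_{ji}=C_jP_{ji}R_iB_i .$$
The $F_{ji}$ are the open-loop responses, and
$$F_{ji}=H_{ji}-H_{j+n,i}.\tag{1}$$
The $H_{ji}$ with $j-i<n$ are the blocks of $M$. Since $F_{ii}=C_iB_i$ is known, (1) gives one more lag:
$$H_{ji}\text{ has entries in }\mathbb D\quad\text{for }0\le j-i\le n.\tag{2}$$

**Lemma II.2.** The polynomial $\chi$ is irreducible over $\mathbb F$. If $h_m$ denotes a fixed entry of $F_{j+mn,i}$, where $j\geq i$, then $\chi$ is the minimal polynomial of the sequence $(h_m)_{m\ge1}$.

*Proof.* By Gauss's lemma, monic factors of $\chi$ have coefficients in $\mathbb R[g]$, so a factorization survives every specialization of $g$. The loop gain at a node of dimension $d$ can be specialized to any matrix. Taking the companion matrix of the irreducible polynomial $\lambda^d-y$, with $y$ an indeterminate, proves the first claim.

For $m\ge1$ the product defining $h_m$ passes through a node of dimension $d$, so $\chi$ annihilates the sequence by the Cayley–Hamilton theorem. The sequence is nonzero, because each term is a nonempty sum of monomials. Irreducibility gives the second claim. ∎

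An *arc* is an interval $[s,t]$ of at most $n$ nodes, possibly empty. We call it

- *well measured* if it contains a node $j$ with $c_j+\dots+c_t\ge d_j$;
- *well excited* if it contains a node $j$ with $b_s+\dots+b_j\ge d_j$.

In a square loop this means that the arc contains at least $d$ sensors, respectively at least $d$ actuators.

Let $O_{[s,t]}$ be the block column of the matrices $C_jP_{js}$, and $Q_{[s,t]}$ the block row of the matrices $P_{tj}B_j$, for $s\le j\le t$.

**Lemma II.3.** A nonempty arc $[s,t]$ is well measured if and only if $\ker O_{[s,t]}\subseteq\ker P_{ts}$. It is well excited if and only if $\operatorname{im}P_{ts}\subseteq\operatorname{im}Q_{[s,t]}$.

*Proof.* Put $U_t=P_{ts}\ker O_{[s,t]}$ and $u_t=\dim U_t$. Then $U_s=\ker C_s$ and $U_{t+1}=G_tU_t\cap\ker C_{t+1}$. Within an arc, the entries of $G_t$ are independent of the modules that define $U_t$. Hence
$$u_{t+1}=\max\{0,\ \min(u_t,d_{t+1})-c_{t+1}\}.$$
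By induction, $u_t=\max\{0,\min_{s\le j\le t}(d_j-c_j-\dots-c_t)\}$. This vanishes exactly when the arc is well measured. The second statement is dual. ∎

## III. Necessary and sufficient conditions for identification of multivariable loops

A *blind cut* is a division of the loop into two complementary arcs, one not well measured and the other not well excited. One arc may be empty, in which case the other is the whole loop opened at some module.

### A. The characteristic loci

**Theorem III.1.** The polynomial $\chi$ is generically identifiable if and only if the EMP has no blind cut. More precisely:

(a) If there is no blind cut, the coefficients of $\chi$ and the entries of all the $F_{ji}$ belong to $\mathbb D$.

(b) If there is a blind cut, then for almost every loop there is an arbitrarily close loop with the same $M$, a different return difference, and no characteristic locus in common with it. That is, the two polynomials $\chi$ are coprime over $\mathbb R(z)$.

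*Proof of sufficiency.* We show by induction on $j-i$ that $H_{ji}$ has entries in $\mathbb D$. By (2) we may assume $j-i>n$.

The arc $[i+1,i+n]$ is well excited, since otherwise it would form a blind cut with the empty arc. Let $s$ be the first node for which $[i+1,s]$ is well excited. Then $[i+1,s-1]$ is not well excited, so $[s,i+n]$ is well measured.

Write $O=O_{[s,i+n]}$ and $Q=Q_{[i+1,s]}$. Lemma II.3 provides matrices $Z,Y$ over $\mathbb F$ with
$$C_jP_{js}=ZO,\qquad P_{si}B_i=QY .$$
Put $K=OR_sQ$. The blocks of $K$, $ZK$ and $KY$ are, respectively, $H_{j'i'}$, $H_{ji'}$ and $H_{j'i}$, with $i<i'\le s\le j'\le i+n$. All have lag smaller than $j-i$, so their entries lie in $\mathbb D$. Choose $K^-$ over $\mathbb D$ with $KK^-K=K$. Then
$$H_{ji}=ZKY=(ZK)K^-(KY),$$
which completes the induction. By (1), every $F_{ji}$ has entries in $\mathbb D$.

There is at least one actuator and one sensor, so Lemma II.2 supplies a sequence in $\mathbb D$ with minimal polynomial $\chi$. Its $d\times d$ Hankel matrix is nonsingular. The coefficients of $\chi$ thus solve a nonsingular linear system over $\mathbb D$. This proves (a), and Lemma II.1(a) gives identifiability.

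*Proof of necessity.* Number the nodes so that $[1,k]$ is not well measured and $[k+1,n]$ is not well excited. By duality we may assume $k\ge1$. We claim that there are a column $x$ at node $1$ and a row $\xi$ at node $n$ such that
$$C_jP_{j1}x=0\quad(1\le j\le k),\qquad \xi P_{ni}B_i=0\quad(k<i\le n),\qquad \xi P_{n1}x=1.\tag{3}$$

Lemma II.3 gives an $x$ with the first property and with $P_{k1}x\ne0$, depending only on $G_1,\dots,G_{k-1}$. If $k=n$, the claim follows. If $k<n$, the lemma also gives a $\xi$ with the second property and with $\xi P_{n,k+1}\neq0$, depending only on $G_{k+1},\dots,G_{n-1}$. Then
$$\xi P_{n1}x=(\xi P_{n,k+1})\,G_k\,(P_{k1}x)$$
is a nonzero linear form in the entries of $G_k$, and rescaling $\xi$ gives (3).

Put $\theta=\mu/(1-\mu)$ and modify the loop in two steps.

1. Replace $G_k$ by $G_kJ$, where $J=I-\mu P_{k1}x\,\xi P_{nk}$.
2. Add $\varepsilon x\xi$ to the module leaving node $n$, where $\varepsilon=\theta$ if $k<n$ and $\varepsilon=\mu$ if $k=n$.

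To see that this deformation is invisible, let $w$ be the response of the original loop to any $r$. By (3), $\sigma:=\xi w_n$ equals $\xi P_{nk}w_k$. Define
$$w'_j=w_j+\theta\sigma P_{j1}x\quad(1\le j\le k),\qquad w'_j=w_j\quad(k<j\le n).$$
Since $\mu(1+\theta)=\theta$, we have $Jw'_k=w_k$ and $\varepsilon\xi w'_n=\theta\sigma$. Hence $w'$ is the response of the modified loop to $r$. By (3), it gives the same measurements as $w$.

The matrix $\Pi=x\xi P_{n1}$ is a projection of rank one. The new loop gain at node $1$ is $(L_1+\theta\Pi)(I-\mu\Pi)$ if $k<n$, and $L_1(I-\mu\Pi)+\mu\Pi$ if $k=n$. In both cases
$$I-L_1'=(I-L_1)(I-\mu\Pi).$$
The new polynomial $\tilde\chi$ therefore satisfies
$$\tilde\chi(1)=(1-\mu)\chi(1).\tag{4}$$
Thus $\chi$ and $\tilde\chi$ are distinct monic polynomials of degree $d$. Since $\chi$ remains irreducible over $\mathbb F(\mu)$, they are coprime. Apply Lemma II.1(b), taking for $h$ their resultant multiplied by $\tilde\chi(1)-\chi(1)$. ∎

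### B. The modules

A node is *fully excited* if $b_i=d_i$, and *fully measured* if $c_i=d_i$. We shall need the inequalities
$$d_i\le d_{i-1}+b_i,\qquad d_i\le d_{i+1}+c_i\qquad\text{for all }i,\tag{5}$$
which hold automatically in a square loop.

**Lemma III.1.** Suppose that (5) holds and there is no blind cut. Then there are invertible matrices $S_i=S_{i+n}$ over $\mathbb F$ such that $S_{i+1}G_iS_i^{-1}$, $S_iB_i$ and $C_iS_i^{-1}$ have entries in $\mathbb D$.

*Proof.* Put $O_i=O_{[i,i+n-1]}$ and $Q_i=Q_{[i-n+1,i]}$. If $O_ix=0$, then $P_{i+n-1,i}x=0$ by Lemma II.3. By (5), $\ker G_j\cap\ker C_j=0$ for every $j$. Working backwards along the arc gives $x=0$. So $O_i$ has full column rank, and dually $Q_i$ has full row rank.

Let $S_i$ consist of $d_i$ independent rows of $O_i$. The entries of $S_iB_i$, $S_iQ_i$, $C_iQ_i$ and $S_{i+1}G_iQ_i$ are open-loop responses, so they lie in $\mathbb D$ by Theorem III.1(a). Multiplying the last two matrices by a right inverse of $S_iQ_i$ over $\mathbb D$ yields $C_iS_i^{-1}$ and $S_{i+1}G_iS_i^{-1}$. ∎

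**Theorem III.2.** All modules of a multivariable loop are generically identifiable if and only if the following three conditions hold.

(i) Every node is fully excited or fully measured.

(ii) The inequalities (5) hold.

(iii) There is no choice of a starting node $1$ and of $0\le k\le n$ for which nodes $1,\dots,k$ are fully excited, nodes $k+1,\dots,n$ are fully measured, and
$$c_1+\dots+c_k<d_1,\qquad b_{k+1}+\dots+b_n<d_n .$$

*Proof.* We first show that, under (i) and (ii), condition (iii) says that there is no blind cut. By (5), $d_1\le c_1+\dots+c_{j-1}+d_j$ for all $j\geq1$. So $[1,k]$ fails to be well measured exactly when $c_1+\dots+c_k<d_1$. Such an arc contains no fully measured node, so by (i) all its nodes are fully excited. The dual statements hold for $[k+1,n]$.

*Proof of sufficiency.* By (i), $B_i$ or $C_i$ is invertible at each node. The matrices $S_i$ of Lemma III.1 therefore have entries in $\mathbb D$, and hence so do the $G_i$.

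*Proof of necessity.* By Lemma II.1(b), it suffices to find a nonconstant invisible deformation in each case.

If (i) fails at node $i$, let $e$ and $e'$ be the unit vectors of an unmeasured and an unexcited channel, possibly the same one. The matrix $S=I+\mu e\,e'^{\top}$ satisfies $SB_i=B_i$ and $C_iS=C_i$. Replace $G_{i-1}$ by $SG_{i-1}$ and $G_i$ by $G_iS^{-1}$.

If $d_i>d_{i+1}+c_i$, choose a nonzero $x\in\ker G_i\cap\ker C_i$ and any nonzero row $\xi$. Adding $\mu x\xi$ to $G_{i-1}$ changes only $w_i$, and only by a multiple of $x$. The other inequality in (5) is dual.

If (i) and (ii) hold but (iii) fails, there is a blind cut and Theorem III.1(b) applies. ∎

When every $d_i$ equals $1$, Theorem III.2 is the theorem of [8].

### C. The smallest patterns

By Theorem III.1, the loci can always be identified by fully exciting and fully measuring a node of dimension $d$. Suppose instead that the EMP is *separated*, meaning that no node has both an actuator and a sensor. Going around the loop, write $\mathsf E$ for each actuator and $\mathsf M$ for each sensor. This gives a cyclic word.

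**Corollary III.1.** Consider separated EMPs on a square loop, with $p,q\ge1$.

(a) If the loci are generically identifiable, then
$$\frac1p+\frac1q\le\frac1d .\tag{6}$$
Conversely, if (6) holds and $n\ge p+q$, some placement of $p$ actuators and $q$ sensors at distinct nodes identifies the loci.

(b) Identification of the loci requires $p+q\ge4d$. An EMP with $p+q=4d$ achieves it if and only if its word has the form $uu$, where $u$ contains $d$ letters of each kind.

*Proof.* A blind cut exists exactly when the word can be divided into an arc with fewer than $d$ letters $\mathsf E$ and an arc with fewer than $d$ letters $\mathsf M$. Indeed, if such a division splits a node, that node can be moved entirely into the arc where its letters are not counted.

Let $m_1,\dots,m_p$, extended periodically, count the letters $\mathsf M$ between successive letters $\mathsf E$. If $p\ge d$, the maximal arcs with fewer than $d$ letters $\mathsf E$ lie strictly between an $\mathsf E$ and the $d$-th next one. So there is no blind cut exactly when
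$$m_{i+1}+\dots+m_{i+d}\le q-d\qquad\text{for all }i.\tag{7}$$
This equivalence also holds for $p<d$, where a blind cut exists and (7) fails.

Summing (7) over a period gives $dq\le p(q-d)$, which is (6). Conversely, under (6) take $m_i=\lfloor iq/p\rfloor-\lfloor(i-1)q/p\rfloor$. Each sum in (7) is then at most $\lceil dq/p\rceil\le q-d$.

Inequality (6) forces $p+q\ge4d$, with equality only if $p=q=2d$. In that case the sums in (7) have average $d=q-d$. So (7) holds exactly when they all equal $d$, that is, when $m_{i+d}=m_i$ for all $i$. ∎

For $d=1$, the only such word is the pattern $\mathsf{EMEM}$ of [8]. For $d=2$ there are two up to rotation, $\mathsf{EMEMEMEM}$ and $\mathsf{EEMMEEMM}$.

We now return to scalar networks. A *bidirectional ring* has $n\ge3$ nodes and equations
$$w_i=\alpha_{i-1}w_{i-1}+\beta_iw_{i+1}+r_i,$$
with $2n$ unknown modules $\alpha_i,\beta_i$, and with $r_i=0$ at unexcited nodes. None of its loops is isolated, so [8] and [9] do not characterize its valid EMPs.

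**Theorem III.3.** Suppose that each node of a bidirectional ring is excited or measured, but not both. The EMP is valid if and only if the ring cannot be divided into two arcs, one with at most one excited node and the other with at most one measured node. Valid EMPs of this kind exist if and only if $n\ge8$, and they are then exactly the minimal EMPs.

*Proof.* Put $f_i=\alpha_{i-1}w_{i-1}+r_i$. The vectors $(w_i,f_i)^\top$ obey the equations of a square loop with $d=2$ and
$$G_i=\begin{pmatrix}1/\beta_i&-1/\beta_i\\ \alpha_i&0\end{pmatrix}.\tag{8}$$
Measured nodes have a sensor on the first channel, and excited nodes have an actuator on the second. The condition of the theorem says that this EMP has no blind cut. To apply our results we show that (8) is a normal form for the generic loop.

Call a change of coordinates $S_i$ *admissible* if $S_iB_i=B_i$ and $C_iS_i=C_i$. Such changes preserve $M$. They are the invertible matrices of the forms
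$$\begin{pmatrix}1&0\\ *&*\end{pmatrix}\text{ at measured nodes},\qquad \begin{pmatrix}*&0\\ *&1\end{pmatrix}\text{ at excited nodes}.$$
Either group fixes the vertical axis $V$. It acts on the slopes of the other lines by invertible affine maps, each of which occurs exactly once.

A loop with invertible modules has the form (8) exactly when, at every node, $G_{i-1}V$ has slope $0$ and $G_i^{-1}V$ has slope $1$. In the generic loop these two lines are distinct and not vertical. Hence a unique admissible change, rational in the modules, brings it to the form (8). The $2n$ ring modules and the $2n$ parameters of this change generate $\mathbb F$, so they are algebraically independent.

*Proof of sufficiency.* Lemma III.1 gives an equivalent loop with entries in $\mathbb D$. Each node has just one actuator or one sensor, so a further change of coordinates over $\mathbb D$ restores $B_i$ and $C_i$. The resulting loop is defined over $\mathbb D$ and differs from $G$ by an admissible change. It therefore has the same normal form, which shows that $\alpha_i,\beta_i\in\mathbb D$.

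*Proof of necessity.* If there is a blind cut, put the deformation of Theorem III.1 in normal form. This gives a family of rings with constant $M$. The family is nonconstant by (4), because changes of coordinates preserve $\chi$. Assigning generic real values to the $2n$ coordinate parameters gives a nonconstant invisible deformation of the ring.

Finally, (6) with $d=2$ and $p+q=n$ has a solution exactly when $n\ge8$. Every valid EMP covers all nodes, so it has cardinality at least $n$, with equality only for EMPs of the kind considered. ∎

## IV. What an invalid EMP leaves undetermined

We now fix a frequency, so that the modules are complex matrices, and assume $p,q\ge1$.

Unroll the loop along the integers, so that each actuator and each sensor has one *copy* per lap. Order the copies of each kind by node and then by channel. Each copy has a *range*, a finite interval of nodes defined as follows.

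- For an actuator copy, walk downstream from it and count the actuator copies met, including itself. Stop before the first node $l$ at whose end the count exceeds $d_l$.
- For a sensor copy, walk upstream and count sensor copies in the same way. Stop before the first node $l$ at whose beginning the count exceeds $d_l$.

An actuator copy and a sensor copy are *linked* if some node $s$ is in the range of the first and $s+1$ is in the range of the second. For ranges $[i,\tau]$ and $[\sigma,j]$ this means $i<j$ and $\sigma\le\tau+1$.

For an actuator $e$ and a sensor $a$, let $N_{ea}$ be the number of copies of $a$ linked to a fixed copy of $e$. These copies lie in consecutive laps. Put
$$\rho=\#\{(e,a):N_{ea}\ge1\},\qquad \nu=\sum_{e,a}\max(N_{ea}-1,\,0).$$

An EMP is *nested* if, at each node, the set of excited channels contains the set of measured channels or is contained in it. Separated EMPs are nested, and so are those satisfying Theorem III.2(i).

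**Theorem IV.1.** For generic complex values of the modules, the set of loops with the same $M$ has dimension
$$\sum_{i=1}^n d_id_{i+1}-\rho .$$
The set of their polynomials $\chi$ has dimension at most $\min(\nu,d)$, with equality if the EMP is nested.

*Proof.* By the theorem on the dimension of fibres, it suffices to compute the generic ranks of the differentials of $G\mapsto M$ and $G\mapsto(M,\chi)$. Fix a generic $G$.

*Step 1: adapted bases.* Let $\Sigma_s$ be the set of sensor copies whose range contains $s$. It consists of the first
$$\omega_s=\min_{l\ge s}\,(c_s+\dots+c_{l-1}+d_l)$$
copies from node $s$ onwards. We claim that the corresponding rows of $O_{[s,\infty)}$ form a basis of its row space.

The rank is at most $\omega_s$, because the rows from node $l$ onwards factor through $P_{ls}$. For independence, one example suffices. Label distinct channels of each node $s$ by the elements of $\Sigma_s$, periodically in $s$, with each sensor at $s$ labelling its own channel. Join equally labelled channels of successive nodes with gain $1$, and set all other gains to zero. The rows in question are then distinct unit rows, which proves the claim.

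For a sensor copy $a$ with range $[\sigma,j]$, we can therefore choose a vector $x_a(\sigma)$ at node $\sigma$ whose free response is $1$ at $a$ and $0$ at all earlier sensor copies. Make these choices periodically, and put $x_a(s)=P_{s\sigma}x_a(\sigma)$. By triangularity, the $x_a(s)$ with $a\in\Sigma_s$ form a basis modulo the unobservable subspace $\mathcal N_s=\ker O_{[s,\infty)}$. Define rows $\xi_e(s)$ for the actuator copies dually.

The subspace $\mathcal N_s$ is invariant under $L_s$, hence under $R_s$. It follows that $CT_{\cdot s}\,\mathcal N_s=0$, where $T_{\cdot s}$ is block column $s$ of $T$. By Lemma II.2, $\chi$ divides the characteristic polynomial of $L_s$ on the quotient by $\mathcal N_s$. Hence $L_s$ is nilpotent on $\mathcal N_s$.

*Step 2: variation of $M$.* The identity $T=I+TG$ gives $CT_{\cdot s}x=CT_{\cdot,s+1}G_sx$ whenever $C_sx=0$. Therefore $Y_a=CT_{\cdot s}x_a(s)$ is the same for all $s$ in the range of $a$, and for all copies of $a$. These $q$ vectors span the column space of $CT$, which is $\mathbb C^q$, so they form a basis. Dually, the $p$ rows $U_e=\xi_e(s)T_{s\cdot}B$ form a basis.

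A perturbation $\Delta$ of $G_s$ produces $\delta M=CT_{\cdot,s+1}\,\Delta\,T_{s\cdot}B$. The perturbations of $G_s$ are spanned by the matrices
$$\Delta=x_a(s+1)\,\xi_e(s),\tag{9}$$
for copies linked at $s$, together with rank-one matrices whose column factor is unobservable or whose row factor has the dual property. The latter give $\delta M=0$, while (9) gives $\delta M=Y_aU_e$. The matrices $Y_aU_e$ are linearly independent, so the differential of $M$ has rank $\rho$.

*Step 3: variation of the loci.* The roots $\lambda_1,\dots,\lambda_d$ of $\chi$ are distinct and differ from $0$ and $1$. Choose right and left eigenvectors of the $L_s$ such that
$$v_k(s+1)=G_sv_k(s),\qquad \ell_k(s)=\ell_k(s+1)G_s,\qquad \ell_k(s)v_k(s)=1.$$
A perturbation $\Delta$ of $G_s$ gives $\delta\lambda_k/\lambda_k=\ell_k(s+1)\,\Delta\,v_k(s)$. By the nilpotency in Step 1 and its dual, only the perturbations (9) contribute. They give
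$$\delta\lambda_k/\lambda_k=X_{ka}\Xi_{ke},\qquad X_{ka}=\ell_k(s+1)x_a(s+1),\qquad \Xi_{ke}=\xi_e(s)v_k(s).$$
These factors do not depend on $s$, and moving $a$ one lap downstream divides $X_{ka}$ by $\lambda_k$.

By Step 2, the combinations that leave $M$ unchanged act on the loci through differences between consecutive copies of a sensor linked to the same actuator copy. Fix a reference copy of each actuator and each sensor. The relative variations of the loci compatible with $\delta M=0$ then form the column space of a $d\times\nu$ matrix $W$ with entries
$$W_{k,(e,a,m)}=(1-\lambda_k)\,X_{ka}\,\Xi_{ke}\,\lambda_k^{-m},\tag{10}$$
where the $\nu$ triples $(e,a,m)$ are distinct. Thus the differential of $(M,\chi)$ has rank $\rho+\operatorname{rank}W$. This proves the upper bound.

*Step 4: equality for nested EMPs.* Remove the factors $1-\lambda_k$ from (10) and regard $X,\Xi,\lambda$ as indeterminates. Each row consists of distinct monomials, and different rows use disjoint variables. The terms in the expansion of a maximal minor are therefore distinct monomials, so the minor is nonzero. The spectrum of a generic loop is generic, so for our $G$ the minor is still a nonzero polynomial in $X,\Xi$.

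Keep $G$ fixed, and perturb periodically the initial vectors of the $x_a$ and $\xi_e$. Since the eigenvectors are independent, this moves $X$ and $\Xi$ freely. An arbitrarily small perturbation $x'_a,\xi'_e$ thus gives $\operatorname{rank}W=\min(\nu,d)$.

The vectors $x_a'(s)$, $a\in\Sigma_s$, remain independent. We can therefore choose $C'_s$ close to $C_s$ with $C'_sx'_a(s)=C_sx_a(s)$ for all $a\in\Sigma_s$. Choose $B'_s$ dually. The vectors $Y_a'$ and $U'_e$ are then well defined as in Step 2, and they are still independent by continuity. So the perturbations (9) show that the differential of $(C'TB',\chi)$ has rank at least $\rho+\min(\nu,d)$ at $G$.

Because the EMP is nested, $C_sB_s$ has the largest possible rank, $\min(b_s,c_s)$. The matrices $B'_s$, $C'_s$ and $C'_sB'_s$ consequently have the same ranks as the unperturbed ones. Hence some invertible matrix carries the pair of subspaces $(\operatorname{im}B_s',\ker C'_s)$ to $(\operatorname{im}B_s,\ker C_s)$. The maps $G\mapsto(C'TB',\chi)$ and $G\mapsto(M,\chi)$ then differ only by linear changes of coordinates in the source and the target. They have the same generic rank, which proves equality. ∎

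In particular, if the EMP is nested and $\nu\ge d$, then almost every choice of $d$ characteristic values is consistent with the data at the given frequency. Table I illustrates the count. Its last four patterns use the same numbers of actuators and sensors and differ only in their order.

**Table I.** Square loops with $d=2$ and one actuator or sensor per node.

| Word | $\rho$ | $\nu$ | Undetermined parameters of $\chi$ |
|---|---|---|---|
| EMEM | 4 | 4 | 2 |
| EMEMEM | 9 | 3 | 2 |
| EEEEMMMM | 12 | 4 | 2 |
| EEMMEMEM | 15 | 1 | 1 |
| EEMMEEMM | 16 | 0 | 0 |
| EMEMEMEM | 16 | 0 | 0 |

## V. Conclusions

For a loop of fully unknown matrix modules, a blind cut is the only obstruction to the generic identification of the characteristic loci, and it affects all of them at once. Two further conditions at each node characterize the identifiability of the modules. The alternating pattern of the scalar theory is the first of the repeated words $uu$, and the two-channel case gives all minimal EMPs of bidirectional rings with $n\geq8$.

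We have not determined whether equality in Theorem IV.1 holds for EMPs that are not nested. We have also not treated matrix modules with prescribed zero entries, or bidirectional rings in which some node is both excited and measured.
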